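# Centered Importance Weights Bridge Imitation Learning and Offline Reinforcement Learning with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Can one offline learner be optimal for every composition of its dataset, from pure demonstrations to exploratory logs, without knowing which it has? Rashidinejad et al. (2021) posed this question and answered it for tabular contextual bandits. We answer it for discounted Markov decision processes with general function approximation, measuring composition by the $\chi^2$ divergence. Our algorithm, CLAW (Centered and Localized Actor-critic with importance Weights), builds on the weighted average Bellman error of Zhu et al. (2023). Let $H$ be the effective horizon, $N$ the sample size, $\mu$ the data distribution, and $L$ the log-cardinality of the function classes. CLAW has three properties.

1. It competes simultaneously with every candidate policy $\pi$ whose importance weight is realizable, at the rate $H\big(\sqrt{\chi^2(d^\pi\|\mu)L/N}+L/N\big)$. This is minimax optimal in all four parameters, up to an additive $\log\log N$ in $L$.
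2. It matches an unknown, stochastic and possibly suboptimal demonstrator at the rate $HL/N$ with high probability. Without reward labels, the rate $1/\sqrt N$ is unavoidable.
3. If the weight is not realizable, or does not exist, the additional error is of order $H$ times the *squared* Hellinger distance between $d^\pi$ and $\mu$.

## 1 Introduction

Offline datasets range from demonstrations of a single policy to logs of broad exploration. The two ends have separate theories. Behavior cloning matches a deterministic demonstrator at the rate $1/N$ (Rajaraman et al., 2020; Foster et al., 2024). Pessimistic offline reinforcement learning (RL) matches any covered policy at the rate $1/\sqrt N$ (Xie et al., 2021; Zhu et al., 2023). A real dataset usually lies at an unknown point in between.

Rashidinejad et al. (2021, Question 2) asked for an algorithm that attains the best possible error at every such point without being told the point. They measured composition by the single-policy concentrability $C$, which equals one on expert data. For tabular contextual bandits they obtained the optimal rate $\sqrt{(C-1)/N}+1/N$. For tabular Markov decision processes (MDPs) they obtained the two extremes and left the intermediate range open.

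With general function approximation, even the endpoint is difficult. The offline RL bounds that we know of remain of order $1/\sqrt N$ or slower when the comparator itself generated the data, unless one assumes a gap or changes the objective. Switching to imitation does not repair this. A stochastic demonstrator cannot be imitated faster than $1/\sqrt N$ with high probability (Foster et al., 2024), and its value cannot be estimated faster either. This leads to our question:

> *With general function approximation, is there a single algorithm whose error against every comparator, stochastic or not, shrinks optimally as that comparator approaches the data?*

We show that there is. Our starting point is the A-Crab algorithm of Zhu et al. (2023), whose critic is penalized by a *linear*, importance-weighted average of Bellman errors. Linearity lets us replace each weight $w$ by $w-1$. The relevant second moment then drops from the squared $\ell_2$ concentrability to the $\chi^2$ divergence, which vanishes on demonstration data. Most of our work goes into removing the other sources of $1/\sqrt N$ error without losing factors of the horizon. Appendix A discusses further related work.

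**Table 1.** Dependence on sample size and data composition. Horizon and complexity factors are omitted.

| Work | Setting | Comparator | Suboptimality |
|---|---|---|---|
| Rashidinejad et al. (2021) | tabular contextual bandit | deterministic | $\sqrt{(C-1)/N}+1/N$ |
| Rashidinejad et al. (2021) | tabular MDP | deterministic | $1/N$ if $C\le1+\tilde O(1/N)$, else $\sqrt{C/N}$ |
| Foster et al. (2024) | general classes, demonstrations only | demonstrator | $1/N$ if deterministic, else $1/\sqrt N$ |
| Zhu et al. (2023) | general classes, weights bounded by $B_w$ | any with realizable weight | $\max_w\lVert w\rVert_{2,\mu}/\sqrt N+B_w/N$ |
| CLAW (this work) | general classes, unbounded weights | any with realizable weight | $\sqrt{\chi^2/N}+1/N$, where $\chi^2\le C-1$ |

### 1.1 Contributions

**1. The minimax rate for every data composition.** Theorem 1 gives the upper bound for all comparators at once, and Theorem 3 gives the matching lower bound. The algorithm needs no coverage parameter and no Bellman completeness.

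**2. Fast imitation of stochastic demonstrators.** Reward labels improve the high-probability rate from $1/\sqrt N$ to $1/N$ (Corollary 1). Neither reward-free learners nor the original A-Crab program achieve this (Proposition 1).

**3. A horizon-free coercivity inequality.** One weighted average of temporal-difference (TD) errors controls the squared error of a critic's advantage function, and also controls its own variance (Lemma 2). This is what makes both terms of our bound optimal in $H$.

**4. A no-regret implementation.** The guarantee persists when the actor is a no-regret policy optimization oracle (Theorem 2).

## 2 Background

**Notation.** We write $x\lesssim y$ if $x\le Cy$ for a universal constant $C$. From here on, $C$ without indices denotes such a constant and may change between occurrences. The squared Hellinger distance is $h^2(p,p')=\sum_x(\sqrt{p(x)}-\sqrt{p'(x)})^2\le2$. We write $[x]$ for $x$ clipped to the interval from $-\frac12$ to $\frac12$, and we set $0/0=0$.

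### 2.1 Markov decision process

We consider an MDP with countable state space $\mathcal S$, finite action space $\mathcal A$, random rewards in $[0,1]$, initial distribution $\rho$ and discount $\gamma\in[0,1)$. Let $H=1/(1-\gamma)$. A stationary policy $\pi$ has normalized discounted occupancy $d^\pi$. We write $\mathbb E_\pi$ for the expectation over a transition $(s,a,r,s')$ with $(s,a)\sim d^\pi$.

The value of $\pi$ is $J(\pi)=\mathbb E_\pi[r]$. Its normalized action-value function is $q^\pi=(1-\gamma)Q^\pi$, which takes values in $[0,1]$. Every bounded $\phi$ satisfies the flow identity

$$\mathbb E_\pi[\phi(s)]=(1-\gamma)\mathbb E_{s\sim\rho}[\phi(s)]+\gamma\,\mathbb E_\pi[\phi(s')].\tag{1}$$

### 2.2 Function approximation

The learner has three finite nonempty classes: policies $\Pi$, critics $\mathcal F\subseteq[0,1]^{\mathcal S\times\mathcal A}$, and weights $\mathcal W\subseteq\mathbb R^{\mathcal S\times\mathcal A}$. Let $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$ and $f(\rho,\pi)=\mathbb E_{s\sim\rho}f(s,\pi)$. The TD error is

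$$e_f^\pi=f(s,a)-(1-\gamma)r-\gamma f(s',\pi)\in[-1,1].$$

For $f=q^\pi$ it has mean zero given $(s,a)$.

**Assumption 1 (Realizability).** $q^\pi\in\mathcal F$ for every $\pi\in\Pi$.

### 2.3 Offline reinforcement learning

The dataset $\mathcal D$ contains $N$ independent transitions with $(s,a)\sim\mu$, where $\mu$ is unknown. We write $\mathbb E_\mu$ and $\mathbb E_{\mathcal D}$ for population and empirical means. We treat two standard settings together.

**Assumption 2 (Data model).** One of the following holds, and the learner knows which.

- (a) $\rho$ is known and $\mu$ is arbitrary.
- (b) $\rho$ is unknown and $\mu$ is the occupancy of some policy, not necessarily in $\Pi$.

### 2.4 Composition of the offline dataset

**Definition 1.** For a policy $\pi$, let $h_\pi=h(d^\pi,\mu)$. If $d^\pi\ll\mu$, let $w^\pi=d^\pi/\mu$ and

$$\chi_\pi^2=\chi^2(d^\pi\|\mu)=\mathbb E_\mu[(w^\pi-1)^2].$$

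Write $C^\pi_{\ell_2}=\|w^\pi\|_{2,\mu}$ and $C^\pi_{\ell_\infty}=\|w^\pi\|_\infty$ for the usual concentrability coefficients. Since $\mathbb E_\mu w^\pi=1$ and $|\sqrt w-1|\le|w-1|$,

$$h_\pi^2\le\chi_\pi^2=(C^\pi_{\ell_2})^2-1\le C^\pi_{\ell_\infty}-1.\tag{2}$$

For example, if a fraction $1-\eta$ of the data comes from $\pi$ and the rest is arbitrary, then $\chi_\pi^2\le\eta/(1-\eta)$.

## 3 Centered and Localized Actor-Critic

### 3.1 From A-Crab to CLAW

Define

$$\ell_f^\pi=\begin{cases}(1-\gamma)f(\rho,\pi)-e_f^\pi&\text{in setting (a)},\\ f(s,\pi)-f(s,a)+(1-\gamma)r&\text{in setting (b)}.\end{cases}$$

Let $\mathcal L_\mu(\pi,f)=\mathbb E_\mu\ell_f^\pi$ and $\mathcal L_{\mathcal D}(\pi,f)=\mathbb E_{\mathcal D}\ell_f^\pi$. In setting (b), this is the relative pessimism objective of Cheng et al. (2022), plus a term independent of $\pi$ and $f$. A-Crab's critic minimizes it with the penalty $\beta\max_{w\in\mathcal W}|\mathbb E_{\mathcal D}[w\,e_f^\pi]|$. We make three changes.

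**Centering the weights.** Lemma 1 below gives

$$(1-\gamma)J(\pi)=\mathcal L_\mu(\pi,f)+\mathbb E_\mu[(1-w^\pi)e_f^\pi].$$

It therefore suffices to test TD errors against $1-w$. For the comparator's weight, this test has noise of order $\chi_\pi/\sqrt N$.

**Localizing the critic.** The objective $\mathcal L_{\mathcal D}$ still has noise of order $1/\sqrt N$. This noise cannot be removed, but it is harmless if it is nearly the same for all candidates. We arrange this by adding weights generated by $\mathcal F$ itself:

$$\mathcal U(f)=\{1-w:w\in\mathcal W\}\cup\Big\{\frac{f-g}{2-g^2}:g\in\mathcal F\Big\}.$$

Fix $\delta\in(0,1)$, and set

$$\Lambda=\{2^{-j}:0\le j\le\lceil\log_2N\rceil+10\},\qquad \varepsilon=\frac{\log(7|\Pi|^2|\mathcal F|^2|\mathcal W||\Lambda|/\delta)}{N}.$$

Our regularizer is a lower confidence bound on the largest weighted average Bellman error:

$$\mathcal E_{\mathcal D}(\pi,f)=\max_{u\in\mathcal U(f),\,\lambda\in\Lambda}\frac1\lambda\Big(\mathbb E_{\mathcal D}\log\big(1+[\lambda u(s,a)]\,e_f^\pi\big)-\varepsilon\Big)_+.\tag{3}$$

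**Localizing the actor.** Policies far from the data carry more noise, and we charge them for it. Define the imitation loss

$$\mathcal I_{\mathcal D}(\pi')=\max_{\pi\in\Pi}\mathbb E_{\mathcal D}[\tau_{\pi,\pi'}]\ge0,\qquad \tau_{\pi,\pi'}(s,a)=\frac{\pi(a|s)-\pi'(a|s)}{\pi(a|s)+\pi'(a|s)}.$$

### 3.2 Main algorithms

For parameters $\beta$ and $\kappa$, the critic and the score of a policy are

$$f^\pi\in\arg\min_{f\in\mathcal F}\ \mathcal L_{\mathcal D}(\pi,f)+\beta\mathcal E_{\mathcal D}(\pi,f),$$

$$S(\pi)=\mathcal L_{\mathcal D}(\pi,f^\pi)+\beta\mathcal E_{\mathcal D}(\pi,f^\pi)-\kappa\sqrt{\varepsilon\,\mathcal I_{\mathcal D}(\pi)}.$$

**Algorithm 1 (CLAW).** Return $\hat\pi\in\arg\max_{\pi\in\Pi}S(\pi)$.

Following Cheng et al. (2022) and Zhu et al. (2023), the maximization of $S$ can be delegated to a no-regret oracle. In round $k$, the oracle proposes $\pi_k\in\Pi$ and then receives a payoff $g_k:\mathcal S\times\mathcal A\to[0,5]$. Its regret against $\pi$ is $\frac1K\sum_{k=1}^K\mathbb E_\pi[g_k(s,\pi)-g_k(s,\pi_k)]$.

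**Algorithm 2 (CLAW with a no-regret actor).**

1. Compute $\pi_0\in\arg\min_{\pi\in\Pi}\mathcal I_{\mathcal D}(\pi)$.
2. For each $\lambda\in\Lambda$, run the oracle for $K$ rounds with payoffs
$$g_k(s,a)=f^{\pi_k}(s,a)+4\lambda\Big(\frac{\pi_0(a|s)}{\pi_0(a|s)+\pi_k(a|s)}\Big)^2.$$
3. Among all iterates of all runs, return one with the largest score $S$.

## 4 Theoretical Analysis

### 4.1 Performance guarantee of the CLAW algorithm

For $\pi\in\Pi$, define

$$\Delta_\pi=\varepsilon+\begin{cases}\min\{\chi_\pi\sqrt\varepsilon,\ h_\pi^2\}&\text{if }w^\pi\text{ exists and belongs to }\mathcal W,\\ h_\pi^2&\text{otherwise.}\end{cases}$$

**Theorem 1 (Main theorem).** *There is a universal constant $\kappa$ with the following property. Under Assumptions 1 and 2, for any $\beta\ge2$, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$J(\pi)-J(\hat\pi)\lesssim H\Delta_\pi\qquad\text{for all }\pi\in\Pi.$$

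*In particular, $J(\pi)-J(\hat\pi)\lesssim H(\chi_\pi\sqrt\varepsilon+\varepsilon)$ whenever $w^\pi\in\mathcal W$.*

**Theorem 2 (No-regret actor).** *Under the same conditions and on the same event, Algorithm 2 satisfies*

$$J(\pi)-J(\hat\pi)\le H(C\Delta_\pi+\epsilon^\pi_{\rm opt})\qquad\text{for all }\pi\in\Pi,$$

*where $\epsilon^\pi_{\rm opt}$ is the largest regret against $\pi$ among the runs.*

The proofs are in Appendices B and C. We note two consequences.

**Adaptation to data composition.** By (2), the bound is at most of order $H\big(\sqrt{(C^\pi_{\ell_\infty}-1)\varepsilon}+\varepsilon\big)$ when $w^\pi\in\mathcal W$. This is the interpolation sought by Rashidinejad et al. (2021). The comparator need not be optimal or deterministic.

**Dependence on the comparator alone.** A-Crab's bound involves the largest $\ell_2$ and $\ell_\infty$ norms in $\mathcal W$. Ours involves only the variance of the comparator's weight, so it is also an improvement far from the imitation regime.

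### 4.2 CLAW for imitation with reward labels

Taking $\mathcal W=\{1\}$ in Theorem 1 gives the following.

**Corollary 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, every $\pi\in\Pi$ satisfies $J(\pi)-J(\hat\pi)\lesssim H(h_\pi^2+\varepsilon)$. If the data come from an unknown demonstrator $\pi_{\rm E}\in\Pi$, then*

$$J(\pi_{\rm E})-J(\hat\pi)\lesssim\frac{H\log(|\Pi||\mathcal F||\Lambda|/\delta)}{N}.$$

The learner thus falls short of the demonstrator by at most $\tilde O(1/N)$, although it can estimate the demonstrator's value only to within $1/\sqrt N$. With a larger class $\mathcal W$, the same output also competes with better policies, and this guarantee changes only by $\log|\mathcal W|$ in the numerator.

### 4.3 Optimality of CLAW and suboptimality of earlier approaches

**Theorem 3 (Lower bound).** *Let $\gamma\in[\frac12,1)$ and $\chi\ge0$, and let $d,N$ be positive integers. There are classes $\Pi,\mathcal F,\mathcal W$ of size at most $2^d$ and a family of instances with the following properties. Each instance satisfies Assumptions 1 and 2(a), and has an optimal policy $\pi^\star\in\Pi$ with $w^{\pi^\star}\in\mathcal W$ and $\chi_{\pi^\star}\le\chi$. Every algorithm, on some instance, has with probability at least $1/8$*

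$$J(\pi^\star)-J(\hat\pi)\gtrsim\min\Big\{1,\ H\Big(\chi\sqrt{\frac dN}+\frac dN\Big)\Big\}.$$

For constant $\delta$ and $d\gtrsim\log\log N$, this matches Theorem 1 up to a universal constant. The lower bound also applies to algorithms that know $\chi$.

**Proposition 1.** *Let $\gamma=0$, let $N$ be odd, and suppose the data come from a demonstrator $\pi_{\rm E}\in\Pi$. For each of the following learners, there is an instance satisfying Assumption 1 with $|\Pi|,|\mathcal F|\le2$ on which $J(\pi_{\rm E})-J(\hat\pi)\ge1/(6\sqrt N)$ with probability at least $1/8$:*

1. *any learner that ignores the rewards;*
2. *the A-Crab program $\hat\pi\in\arg\max_{\pi\in\Pi}\mathbb E_{\mathcal D}[f^\pi(s,\pi)-f^\pi(s,a)]$, whatever regularizer and $\beta$ are used to select $f^\pi\in\mathcal F$.*

Both results are proved in Appendix D.

## 5 Proof Sketch

We use a variant of the decomposition in Cheng et al. (2022) and Zhu et al. (2023).

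**Lemma 1 (Decomposition).** *For all policies $\pi,\pi'$ and bounded $f$,*

$$(1-\gamma)J(\pi)=\mathcal L_\mu(\pi',f)+(\mathbb E_\mu-\mathbb E_\pi)[e_f^{\pi'}]+\mathbb E_\pi[f(s,\pi)-f(s,\pi')].$$

*In particular, $\mathcal L_\mu(\pi,q^\pi)=(1-\gamma)J(\pi)$.*

*Proof.* We have $\mathcal L_\mu(\pi',f)+\mathbb E_\mu e_f^{\pi'}=(1-\gamma)f(\rho,\pi')$. This is the definition in setting (a), and follows from (1) applied to $\mu$ in setting (b). Also by (1),

$$\mathbb E_\pi e_f^{\pi'}=\mathbb E_\pi[f(s,\pi)-f(s,\pi')]-(1-\gamma)J(\pi)+(1-\gamma)f(\rho,\pi').$$

Subtracting the two identities gives the claim. ∎

*Proof sketch of Theorem 1.* Fix a comparator $\pi$, and let

$$\xi_\pi=\mathcal L_{\mathcal D}(\pi,q^\pi)-(1-\gamma)J(\pi).$$

This error is typically of order $1/\sqrt N$, and we never bound it. Instead we show that it is shared by all candidates.

The noise in $\mathcal L_{\mathcal D}(\pi',f)$ differs from $\xi_\pi$ by an amount governed by the variance of $\ell_f^{\pi'}-\ell_{q^\pi}^\pi$. Lemma 2 bounds that variance by the average Bellman error under the weight $(f-q^\pi)/(2-(q^\pi)^2)$, plus squared Hellinger distances. The critic's regularizer pays for the first part, and the actor's penalty pays for the distance between the policies. We obtain

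$$S(\pi')\le(1-\gamma)J(\pi')+\xi_\pi+C\Delta_\pi\quad\text{for all }\pi',\qquad S(\pi)\ge(1-\gamma)J(\pi)+\xi_\pi-C\Delta_\pi.$$

The term $\xi_\pi$ cancels in the comparison $S(\hat\pi)\ge S(\pi)$.

## 6 Discussion

We determined the minimax cost of offline RL with realizable value and weight classes as a function of the $\chi^2$ divergence between comparator and data. One algorithm attains it for all comparators.

The results have the following limits. We assume exact realizability and finite classes. As in earlier oracle-based analyses, Theorem 2 requires the iterates to lie in $\Pi$, and for mirror descent this makes $\log|\Pi|$ grow with $K$. The inner optimization problems can be nonconvex, and we make no running-time claim. Optimality is proved in terms of $\chi^2$; for large $\ell_\infty$ concentrability, a better horizon factor is available in tabular MDPs (Li et al., 2024). Finally, we do not address the separate conjecture of Rashidinejad et al. (2021) that value iteration with lower confidence bounds is itself adaptive.

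## Appendix A. Related Work

### A.1 Fast rates and stochastic demonstrators

In tabular MDPs, Rajaraman et al. (2020) obtain the rate $\tilde O(1/N)$ for stochastic experts in expectation. Our bound holds with high probability and for general classes. The high-probability bound of Foster et al. (2024) has a $1/\sqrt N$ term that scales with the variance of the expert's advantages, and they prove it tight for reward-free learning.

Recent fast rates concern regularized objectives (Zhou et al., 2026; Hao et al., 2026) or KL risk (Schlaginhaufen and Kamgarpour, 2026). Ours concerns the unregularized return.

When a baseline policy is known, one can avoid any loss against it (Bhardwaj et al., 2023). When it is available only through data, the guarantees of Simão et al. (2020), Cheng et al. (2022) and Zhu et al. (2023) are of order $1/\sqrt N$.

### A.2 Origins of the techniques

Weighted average Bellman errors appear in Xie and Jiang (2020) and Jiang and Huang (2020). We take from Zhu et al. (2023) their use as a linear penalty in a pessimistic actor-critic method, analyzed through the second moment of the comparator's weight.

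Zanette and Wainwright (2022) use differences of value functions as test functions. Ollivier (2018) and Liu and Olshevsky (2021) relate TD errors to Dirichlet forms. That relation corresponds to the potential $(x-y)^2$ in the proof of Lemma 2. We use $(x-y)^2/(2-y^2)$, whose extra curvature also controls the variance of the test and the change of policy. Designing a potential for such a purpose is the Bellman function method of harmonic analysis (Nazarov et al., 2001).

The confidence bound (3) follows Catoni (2012) and Waudby-Smith and Ramdas (2024). The imitation loss is a variant of the ρ-estimation criterion of Baraud et al. (2017), which Rohatgi et al. (2025) applied to imitation learning.

## Appendix B. Theoretical Analysis of the Main Theorem

Throughout, Assumptions 1 and 2 hold. We measure the distance between policies by the pseudometric

$$D(\pi,\pi')=\big(\mathbb E_{s\sim\mu}\,h^2(\pi(\cdot|s),\pi'(\cdot|s))\big)^{1/2}.$$

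The key lemmas use the elementary Lemmas 5 and 6 of Section B.2.

### B.1 Key lemmas

**Lemma 2 (Coercivity).** *Fix policies $\pi,\pi'$ and a function $f:\mathcal S\times\mathcal A\to[0,1]$. Write $q=q^\pi$, $e=e_f^{\pi'}$ and $e^\circ=e_q^\pi$, and define*

$$u=\frac{f-q}{2-q^2},\qquad b=\big(f(s,a)-f(s,\pi')\big)-\big(q(s,a)-q(s,\pi)\big),\qquad G=(e-e^\circ)^2+u^2e^2+b^2.$$

*Then*

$$\mathbb E_\mu G\le160\,\mathbb E_\mu[ue]+C\big(h_\pi^2+D(\pi,\pi')^2\big).$$

*Proof.* **Step 1: a convex potential.** For $v=(x,y)\in[0,1]^2$, set

$$\psi(y)=2-y^2\in[1,2],\qquad\Phi(v)=\frac{(x-y)^2}{\psi(y)},\qquad t(v)=\frac{x-y}{\psi(y)}\in[-1,1].$$

With $t=t(v)$, we have $\nabla\Phi(v)=(2t,\,-2t+2yt^2)$. For $v'=(x',y')\in[0,1]^2$, let

$$B(v',v)=\Phi(v')-\Phi(v)-\nabla\Phi(v)\cdot(v'-v).$$

Put $z=x-y$ and $z'=x'-y'$. Then

$$\Phi(v)=2tz-t^2\psi(y),\qquad\Phi(v')=2tz'-t^2\psi(y')+\frac{(z'-t\psi(y'))^2}{\psi(y')}.$$

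It follows that

$$B(v',v)=t^2(y'-y)^2+\frac{(z'-t\psi(y'))^2}{\psi(y')}\ge0,$$

so $\Phi$ is convex.

Now $z'-z=(z'-t\psi(y'))+t(y^2-y'^2)$ and $|y^2-y'^2|\le2|y'-y|$. Cauchy–Schwarz gives the first inequality below. The second follows from the first and $x'-x=(z'-z)+(y'-y)$:

$$(z'-z)^2\le6B(v',v),\qquad t^2(x'-x)^2\le14B(v',v).\tag{4}$$

**Step 2: the transition.** Define

$$v=(f(s,a),q(s,a)),\qquad\bar v(s)=(f(s,\pi'),q(s,\pi)),\qquad v'=(1-\gamma)(r,r)+\gamma\bar v(s').$$

Then $v-v'=(e,e^\circ)$ and $t(v)=u$. Let $B_1=B(v',v)$. By (4),

$$(e-e^\circ)^2+u^2e^2\le20B_1.$$

Convexity and $\Phi(r,r)=0$ give $\Phi(v')\le\gamma\Phi(\bar v(s'))$. By (1) and $\Phi\ge0$, we have $\gamma\mathbb E_\pi\Phi(\bar v(s'))\le\mathbb E_\pi\Phi(\bar v(s))$. Since $e^\circ$ has mean zero given $(s,a)$,

$$\mathbb E_\pi B_1\le\mathbb E_\pi\big[\Phi(\bar v(s))-\Phi(v)\big]+2\mathbb E_\pi[ue].\tag{5}$$

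**Step 3: the action.** Fix $s$. Let $B_2(s)=\mathbb E_{a\sim\pi}B(v,\bar v(s))$ and $h_s=h(\pi(\cdot|s),\pi'(\cdot|s))$. Define

$$X(a)=t(\bar v(s))\,\big(f(s,a)-f(s,\pi')\big).$$

By (4), $\mathbb E_{a\sim\pi}b^2\le6B_2(s)$ and $\mathbb E_{a\sim\pi}X^2\le14B_2(s)$. Since $\mathbb E_{a\sim\pi}q(s,a)=q(s,\pi)$,

$$B_2(s)=\mathbb E_{a\sim\pi}\Phi(v)-\Phi(\bar v(s))-2\mathbb E_{a\sim\pi}X.$$

We have $|X|\le1$ and $\mathbb E_{a\sim\pi'}X=0$. Lemma 5(i) therefore gives

$$2|\mathbb E_{a\sim\pi}X|\le4h_s\sqrt{14B_2(s)}+2h_s^2\le\tfrac12B_2(s)+114h_s^2.$$

Averaging over $s\sim d^\pi$,

$$\tfrac12\mathbb E_\pi B_2\le\mathbb E_\pi\big[\Phi(v)-\Phi(\bar v(s))\big]+114\,\mathbb E_\pi h_s^2.\tag{6}$$

The potentials cancel when (5) and (6) are added. Hence

$$\mathbb E_\pi G\le20\,\mathbb E_\pi\big[B_1+\tfrac12B_2\big]\le40\,\mathbb E_\pi[ue]+2280\,\mathbb E_\pi h_s^2.$$

**Step 4: change of measure.** By Lemma 5(i) and (ii),

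$$\mathbb E_\pi[ue]\le\mathbb E_\mu[ue]+2h_\pi\sqrt{\mathbb E_\pi G}+h_\pi^2,\qquad\mathbb E_\pi h_s^2\le2D(\pi,\pi')^2+4h_\pi^2.$$

Using $80h_\pi\sqrt{\mathbb E_\pi G}\le\frac12\mathbb E_\pi G+3200h_\pi^2$, we get

$$\mathbb E_\pi G\le80\,\mathbb E_\mu[ue]+C\big(h_\pi^2+D(\pi,\pi')^2\big).$$

Finally $0\le G\le9$, so Lemma 5(ii) gives $\mathbb E_\mu G\le2\mathbb E_\pi G+18h_\pi^2$. ∎

The next lemma shows that the regularizer vanishes at the true critic. At any other critic, it pays for both the sampling noise and the distribution shift.

**Lemma 3 (What the regularizer controls).** *On the event of Lemma 6, for every $\pi\in\Pi$ there is $\lambda_\pi\in\Lambda$ with*

$$\lambda_\pi h_\pi^2+\varepsilon/\lambda_\pi\le3\Delta_\pi\tag{7}$$

*such that the following hold for all $\pi'\in\Pi$ and $f\in\mathcal F$. Here $\mathcal E=\mathcal E_{\mathcal D}(\pi',f)$, $D=D(\pi,\pi')$, and $c_1$ is a universal constant.*

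- *(i) $\mathcal E_{\mathcal D}(\pi',q^{\pi'})=0$.*
- *(ii) $|\mathcal L_{\mathcal D}(\pi',f)-\mathcal L_\mu(\pi',f)-\xi_\pi|\le\mathcal E+c_1\sqrt\varepsilon\,(D+h_\pi+\sqrt\varepsilon)$.*
- *(iii) $(\mathbb E_\mu-\mathbb E_\pi)[e_f^{\pi'}]\le\mathcal E+C\big(\Delta_\pi+\sqrt{\lambda_\pi\Delta_\pi}\,D\big)$.*

*Proof.* Part (i) is (E1) of Lemma 6. For the other parts, use the notation of Lemma 2 and let $\sigma^2=\mathbb E_\mu G$.

Since $q^\pi\in\mathcal F$, the weight $u$ belongs to $\mathcal U(f)$. At $\lambda=2^{-10}$ no clipping occurs, so (E2) gives

$$\mathcal E\ge\mathbb E_\mu[ue]-\sigma^2/512-2^{11}\varepsilon.$$

Insert this into Lemma 2. Since $160/512<1$, we obtain

$$\sigma^2\le C(\mathcal E+D^2+h_\pi^2+\varepsilon).\tag{8}$$

**Part (ii).** Let $Y=\ell_f^{\pi'}-\ell_{q^\pi}^\pi$. The quantity to be bounded is $|\mathbb E_{\mathcal D}Y-\mathbb E_\mu Y|$. In setting (a), $Y$ is a constant minus $(e-e^\circ)$. In setting (b), $Y=-b$. In both cases $\mathrm{Var}_\mu Y\le\sigma^2$, so (E3) bounds the deviation by $\sigma\sqrt{2\varepsilon}+4\varepsilon$. The claim follows from (8) and $\sqrt{2C\varepsilon\mathcal E}\le\mathcal E+C\varepsilon/2$.

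**Part (iii), when $\Delta_\pi=\varepsilon+h_\pi^2$.** Take $\lambda_\pi=1$, which satisfies (7). The variable $e^\circ$ has mean zero under both $\mathbb E_\mu$ and $\mathbb E_\pi$. By Lemma 5(i) and (8),

$$(\mathbb E_\mu-\mathbb E_\pi)[e]=(\mathbb E_\mu-\mathbb E_\pi)[e-e^\circ]\le2h_\pi\sigma+2h_\pi^2\le\mathcal E+C(h_\pi^2+\varepsilon+h_\pi D).$$

This proves the claim because $h_\pi\le\sqrt{\Delta_\pi}$.

**Part (iii), in the remaining case.** Now $w^\pi\in\mathcal W$, $\Delta_\pi=\varepsilon+\chi_\pi\sqrt\varepsilon$, and $\chi_\pi\sqrt\varepsilon<h_\pi^2\le2$. Let $\lambda^*=\min\{1,\sqrt\varepsilon/\chi_\pi\}$. Then $\lambda^*\ge\min\{1,\varepsilon/2\}\ge1/(2N)$, so there is $\lambda=\lambda_\pi\in\Lambda$ with $\lambda^*/2<\lambda\le\lambda^*$. It satisfies

$$\lambda\chi_\pi^2+\varepsilon/\lambda\le3\Delta_\pi,$$

which implies (7) by (2).

Let $X=[\lambda(1-w^\pi)]\,e$. Since $|x-[x]|\le x^2/2$ for all real $x$,

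$$\mathbb E_\mu X\ge\lambda\,\mathbb E_\mu\big((1-w^\pi)e\big)-\lambda^2\chi_\pi^2/2,\qquad\mathbb E_\mu X^2\le\lambda^2\chi_\pi^2.$$

By (E2) and the definition of $\mathcal E$,

$$(\mathbb E_\mu-\mathbb E_\pi)[e]=\mathbb E_\mu\big((1-w^\pi)e\big)\le\mathcal E+\tfrac52\lambda\chi_\pi^2+2\varepsilon/\lambda\le\mathcal E+8\Delta_\pi.\qquad∎$$

**Lemma 4 (The imitation loss measures distance).** *On the event of Lemma 6, for all $\pi,\pi'\in\Pi$,*

$$D(\pi,\pi')\le2\sqrt{\mathcal I_{\mathcal D}(\pi')}+C(h_\pi+\sqrt\varepsilon),\qquad\sqrt{\mathcal I_{\mathcal D}(\pi')}\le C\big(D(\pi,\pi')+h_\pi+\sqrt\varepsilon\big).$$

*Proof.* Let $P_\pi(s,a)=\mu(s)\pi(a|s)$ and $m_\pi=h(P_\pi,\mu)$. Then $D(\pi,\pi')=h(P_\pi,P_{\pi'})$. The distance $h(P_\pi,d^\pi)$ equals the Hellinger distance between the state marginals of $\mu$ and $d^\pi$, which is at most $h_\pi$. Hence $m_\pi\le2h_\pi$.

Write $\tau=\tau_{\pi,\pi'}$, and let

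$$T=\sum_{s,a}\frac{(P_\pi-P_{\pi'})^2}{P_\pi+P_{\pi'}}.$$

By Lemma 5(iii), $T\ge D(\pi,\pi')^2$. The means of $\tau$ under $P_\pi$ and $P_{\pi'}$ have sum $0$ and difference $T$, so $\mathbb E_{P_\pi}\tau=T/2$. Also $\mathbb E_{P_\pi}\tau^2\le T$ and $|\tau|\le1$. Lemma 5(i) and (ii) give

$$\mathbb E_\mu\tau\ge T/2-2m_\pi\sqrt T-m_\pi^2,\qquad\mathbb E_\mu\tau^2\le2T+2m_\pi^2.$$

By (E4) and the AM–GM inequality, for all $\pi,\pi'\in\Pi$,

$$\mathbb E_{\mathcal D}\tau_{\pi,\pi'}\ge\tfrac14D(\pi,\pi')^2-C(m_\pi^2+\varepsilon).\tag{9}$$

The first claim follows because the left side is at most $\mathcal I_{\mathcal D}(\pi')$.

For the second, antisymmetry of $\tau$ and (9) give

$$\mathcal I_{\mathcal D}(\pi')=\max_{\pi''\in\Pi}\big(-\mathbb E_{\mathcal D}\tau_{\pi',\pi''}\big)\le C(m_{\pi'}^2+\varepsilon).$$

The triangle inequality gives $m_{\pi'}\le D(\pi,\pi')+2h_\pi$. ∎

### B.2 Complementary lemmas

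**Lemma 5 (Standard Hellinger inequalities).** *Let $p,p'$ be distributions and $h=h(p,p')$.*

- *(i) $|\mathbb E_{p'}X-\mathbb E_pX|\le2h\sqrt{\mathbb E_pX^2}+\|X\|_\infty h^2$.*
- *(ii) If $0\le X\le M$, then $\mathbb E_{p'}X\le2\mathbb E_pX+2Mh^2$.*
- *(iii) $h^2\le\sum(p-p')^2/(p+p')\le2h^2$.*

*Proof.* For (i), write $p'-p=2\sqrt p\,(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$ and apply Cauchy–Schwarz. For (ii), use $p'\le2p+2(\sqrt{p'}-\sqrt p)^2$. For (iii), use $p+p'\le(\sqrt p+\sqrt{p'})^2\le2(p+p')$. ∎

When $p,p'$ are state-action distributions, (i) and (ii) also hold for functions of the whole transition. To see this, condition on $(s,a)$ and apply Jensen's inequality.

**Lemma 6 (Concentration).** *With probability at least $1-\delta$, the following hold for all $\pi,\pi'\in\Pi$, $f\in\mathcal F$, $u\in\mathcal U(f)$ and $\lambda\in\Lambda$. Here $X=[\lambda u]\,e_f^{\pi'}$, $Y=\ell_f^{\pi'}-\ell_{q^\pi}^\pi$ and $\tau=\tau_{\pi,\pi'}$.*

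- *(E1) If $f=q^{\pi'}$, then $\mathbb E_{\mathcal D}\log(1+X)\le\varepsilon$.*
- *(E2) $\mathbb E_{\mathcal D}\log(1+X)\ge\mathbb E_\mu X-2\mathbb E_\mu X^2-\varepsilon$.*
- *(E3) $|\mathbb E_{\mathcal D}Y-\mathbb E_\mu Y|\le\sqrt{2\varepsilon\,\mathrm{Var}_\mu Y}+4\varepsilon$.*
- *(E4) $\mathbb E_{\mathcal D}\tau\ge\mathbb E_\mu\tau-\sqrt{2\varepsilon\,\mathbb E_\mu\tau^2}-2\varepsilon$.*

*Proof.* We show that each one-sided inequality fails with probability at most $\exp(-N\varepsilon)$.

For (E1), $\mathbb E_\mu X=0$, so $\prod_{i=1}^N(1+X_i)$ is nonnegative with mean one. Apply Markov's inequality.

For (E2), $|X|\le\frac12$ implies $(1+X)^{-1}\le1-X+2X^2$. Thus $\mathbb E_\mu(1+X)^{-1}\le\exp(-\mathbb E_\mu X+2\mathbb E_\mu X^2)$. Apply Markov's inequality to $\prod_i(1+X_i)^{-1}$.

Claims (E3) and (E4) are Bernstein's inequality, with $|Y-\mathbb E_\mu Y|\le4$ and $|\tau-\mathbb E_\mu\tau|\le2$.

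Since $|\mathcal U(f)|\le2|\mathcal F||\mathcal W|$, there are at most $7|\Pi|^2|\mathcal F|^2|\mathcal W||\Lambda|$ one-sided inequalities. A union bound completes the proof. ∎

### B.3 Proof of Theorem 1

Set $\kappa=2c_1$, work on the event of Lemma 6, and fix $\pi\in\Pi$. Inequality (7) implies

$$\sqrt\varepsilon\,(h_\pi+\sqrt\varepsilon)\lesssim\Delta_\pi,\qquad\sqrt\varepsilon\le\sqrt{3\lambda_\pi\Delta_\pi}.\tag{10}$$

Let $\pi'\in\Pi$ be arbitrary, and write $D=D(\pi,\pi')$.

**Upper bound on the score.** The critic may choose $q^{\pi'}$. Lemma 1 and Lemma 3(i)–(ii) therefore give

$$S(\pi')\le(1-\gamma)J(\pi')+\xi_\pi+c_1\sqrt\varepsilon\,(D+h_\pi+\sqrt\varepsilon)-2c_1\sqrt{\varepsilon\,\mathcal I_{\mathcal D}(\pi')}.$$

By the first inequality of Lemma 4 and (10),

$$S(\pi')\le(1-\gamma)J(\pi')+\xi_\pi+C\Delta_\pi.\tag{11}$$

**Lower bound on the score.** Let $f=f^{\pi'}$. Since $\beta\ge2$ and the regularizer is nonnegative, we can spend one copy of it on Lemma 3(ii) and one on Lemma 3(iii). We bound the actor's penalty by the second inequality of Lemma 4. With (10), this gives

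$$S(\pi')\ge\mathcal L_\mu(\pi',f)+(\mathbb E_\mu-\mathbb E_\pi)[e_f^{\pi'}]+\xi_\pi-C\big(\Delta_\pi+\sqrt{\lambda_\pi\Delta_\pi}\,D\big).$$

Apply Lemma 1 and $C\sqrt{\lambda_\pi\Delta_\pi}\,D\le C^2\Delta_\pi+\lambda_\pi D^2/4$ to obtain

$$S(\pi')\ge(1-\gamma)J(\pi)+\xi_\pi-C\Delta_\pi-\Big(\mathbb E_\pi\big[f^{\pi'}(s,\pi)-f^{\pi'}(s,\pi')\big]+\frac{\lambda_\pi}4D(\pi,\pi')^2\Big).\tag{12}$$

**Conclusion.** The last parenthesis vanishes at $\pi'=\pi$. Combining (12) at $\pi$, the inequality $S(\hat\pi)\ge S(\pi)$, and (11) at $\hat\pi$ gives $(1-\gamma)(J(\pi)-J(\hat\pi))\le C\Delta_\pi$. The event does not depend on $\pi$, so the bound holds for all comparators at once. ∎

## Appendix C. Analysis of the No-Regret Actor

*Proof of Theorem 2.* Fix $\pi\in\Pi$ and consider the run with $\lambda=\lambda_\pi$. Since $\mathcal I_{\mathcal D}(\pi_0)\le\mathcal I_{\mathcal D}(\pi)$, the two inequalities of Lemma 4 give $D(\pi,\pi_0)^2\lesssim h_\pi^2+\varepsilon$.

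For an action distribution $p$, define

$$R_s(p)=\sum_a\frac{(p(a)-\pi_0(a|s))^2}{p(a)+\pi_0(a|s)}=-2+4\sum_{a:\,\pi_0(a|s)>0}\frac{\pi_0(a|s)^2}{p(a)+\pi_0(a|s)}.$$

This function is convex and differentiable in $p$. We abbreviate $R_s(\pi)=R_s(\pi(\cdot|s))$. The payoff is $g_k(s,\cdot)=f^{\pi_k}(s,\cdot)-\lambda\nabla R_s(\pi_k)$, where the gradient is that of the second expression. By convexity,

$$f^{\pi_k}(s,\pi)-f^{\pi_k}(s,\pi_k)\le g_k(s,\pi)-g_k(s,\pi_k)+\lambda R_s(\pi)-\lambda R_s(\pi_k).\tag{13}$$

Lemma 5(ii)–(iii) and the triangle inequality give

$$\mathbb E_\pi R_s(\pi)\le4D(\pi,\pi_0)^2+8h_\pi^2\le C(h_\pi^2+\varepsilon),$$

$$D(\pi,\pi_k)^2\le2D(\pi_k,\pi_0)^2+2D(\pi,\pi_0)^2\le4\,\mathbb E_\pi R_s(\pi_k)+C(h_\pi^2+\varepsilon).$$

Take $\mathbb E_\pi$ in (13) and average over $k$. Since $\lambda(h_\pi^2+\varepsilon)\le3\Delta_\pi$ by (7),

$$\frac1K\sum_{k=1}^K\Big(\mathbb E_\pi\big[f^{\pi_k}(s,\pi)-f^{\pi_k}(s,\pi_k)\big]+\frac\lambda4D(\pi,\pi_k)^2\Big)\le\epsilon^\pi_{\rm opt}+C\Delta_\pi.$$

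Averaging (12) over the iterates now gives

$$S(\hat\pi)\ge\frac1K\sum_{k=1}^KS(\pi_k)\ge(1-\gamma)J(\pi)+\xi_\pi-C\Delta_\pi-\epsilon^\pi_{\rm opt}.$$

Together with (11) at $\hat\pi$, this proves the theorem. ∎

## Appendix D. Analysis of the Lower Bounds

### D.1 Proof of Theorem 3

**Construction.** The states are $1,\dots,d$ and two absorbing states $\mathsf g$ and $\mathsf b$. The actions are $\pm1$. The reward is one at $\mathsf g$ and zero elsewhere.

We choose $t\in(0,(1-\gamma)/2]$ and $\eta\in(0,\frac14]$ below. Each state $x\le d$ has initial mass $Ht/d$, and the remaining initial mass is on $\mathsf b$. In the instance indexed by $\theta\in\{\pm1\}^d$, action $a$ at $x$ leads to $\mathsf g$ with probability $\frac12+a\theta_x\eta$, and to $\mathsf b$ otherwise.

Let $\pi_\theta$ play $\theta_x$ at $x$ and $+1$ at the absorbing states. This policy is optimal. Its occupancy puts mass $t/d$ on each pair $(x,\theta_x)$. The remaining mass $1-t$ lies on the absorbing states and does not depend on $\theta$.

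Within one instance, all policies have the same action-value function $q_\theta$. Take $\Pi=\{\pi_\theta\}$ and $\mathcal F=\{q_\theta\}$, and let $\mathcal W$ consist of the weight of $\pi_\theta$ in instance $\theta$, for each $\theta$. For any output policy,

$$J(\pi_\theta)-J(\hat\pi)=2\gamma Ht\eta\,Z_\theta,\qquad Z_\theta=\frac1d\sum_{x=1}^d\hat\pi(-\theta_x|x)\in[0,1].$$

**Reduction to testing.** Suppose that the laws of $\mathcal D$ are within total variation $\frac12$ whenever $\theta,\theta'$ differ in a single coordinate $x$. Then

$$\mathbb E_\theta\,\hat\pi(-\theta_x|x)+\mathbb E_{\theta'}\,\hat\pi(\theta_x|x)\ge\tfrac12.$$

Averaging over $x$ and $\theta$, as in Assouad's lemma, gives some $\theta$ with $\mathbb E_\theta Z_\theta\ge\frac14$. For this $\theta$, we have $Z_\theta\ge\frac18$ with probability at least $\frac18$. On that event the loss is at least $Ht\eta/8$. It remains to choose $t$, $\eta$ and $\mu$.

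**Case $\chi^2<d/N$.** Take $\mu=d^{\pi_\theta}$, so that $\chi_{\pi_\theta}=0$. Set $\eta=\frac14$ and $t=\frac12\min\{d/N,\,1-\gamma\}$. The single-sample laws of neighboring instances differ only at one state, which has mass $t/d$. The total variation between the laws of $\mathcal D$ is therefore at most $Nt/d\le\frac12$. The loss is $\gtrsim\min\{1,Hd/N\}$, which suffices because $\chi\sqrt{d/N}<d/N$.

**Case $\chi^2\ge d/N$.** Set

$$t=\tfrac12\min\{\chi^2,\,1-\gamma\},\qquad m=\frac{2t^2}{\chi^2}\le t,\qquad\eta=\tfrac16\min\Big\{1,\sqrt{\frac d{Nm}}\Big\}.$$

Let $\mu(x,\pm1)=m/(2d)$ for $x\le d$. On the absorbing states, let $\mu=\frac{1-m}{1-t}\,d^{\pi_\theta}$. This distribution does not depend on $\theta$, and

$$\chi_{\pi_\theta}^2=\frac{2t^2}m+\frac{(1-t)^2}{1-m}-1\le\chi^2.$$

For $\eta\le\frac14$, we have $\mathrm{KL}(\mathrm{Bern}(\frac12+\eta)\,\|\,\mathrm{Bern}(\frac12-\eta))\le16\eta^2$. The KL divergence between neighboring laws of $\mathcal D$ is thus at most $16Nm\eta^2/d\le\frac12$. By Pinsker's inequality, their total variation is at most $\frac12$. The loss is at least

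$$\frac{Ht\eta}8=\frac H{48}\min\Big\{t,\ \chi\sqrt{\frac d{2N}}\Big\}\gtrsim\min\Big\{1,\ H\chi\sqrt{\frac dN}\Big\},$$

where we used $\chi^2\ge\chi\sqrt{d/N}$. This suffices because $d/N\le\chi\sqrt{d/N}$. ∎

### D.2 Proof of Proposition 1

Let $t=1/(6\sqrt N)$. Since $\mathrm{KL}(\mathrm{Bern}(\frac12\pm t)\,\|\,\mathrm{Bern}(\frac12))\le4t^2$, Pinsker's inequality gives

$$\mathrm{TV}\big(\mathrm{Bern}(\tfrac12\pm t)^{\otimes N},\ \mathrm{Bern}(\tfrac12)^{\otimes N}\big)\le t\sqrt{2N}<\tfrac14.\tag{14}$$

**Reward-free learners.** This part is a simple instance of the phenomenon identified by Foster et al. (2024), included for completeness. Take one state and two actions. Let $\Pi$ contain the two policies that play the first action with probability $p=\frac12\pm t$. Let $\mathcal F$ contain the reward vectors $(1,0)$ and $(0,1)$.

The learner outputs a probability $\hat p$ whose law does not depend on the reward vector. By (14), the action sequences of the two demonstrators are within total variation $\frac12$. For one of them, therefore, $|\hat p-p|\ge t$ with probability at least $\frac14$. One sign of this error has probability at least $\frac18$. Choose the reward vector for which that sign is a loss.

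**The A-Crab program.** Take two states with $\rho=(\frac12+t,\frac12-t)$, two actions, and reward $r(s,a)=\mathbf 1\{s=a\}$. Let $\pi_j$ always play action $j$. Set $\Pi=\{\pi_1,\pi_2\}$, $\mathcal F=\{r\}$ and $\pi_{\rm E}=\pi_1$.

The critic must return $r$. The program therefore selects $\pi_2$ whenever state 2 is the majority in the data. Since $N$ is odd, (14) shows that this happens with probability at least $\frac12-\frac14=\frac14$. The loss is then $J(\pi_1)-J(\pi_2)=2t$. ∎
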